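# What one infection curve knows: identifiability of the mobility network in the saturated networked SIR model

Claude

*Autonomous unpublished manuscript*

## Abstract

Epidemic-guided forecasters receive spatial information through the infection curves of a mechanistic model. We determine how much information one such curve contains for the modified networked Susceptible-Infectious-Recovered (MN-SIR) model, which combines saturated incidence with graph Laplacian diffusion. Merge the regions that the network and the seeding pattern force to evolve identically, and suppose that $m\ge2$ classes remain. For every connected network, all positive rates, and all but countably many seed sizes, we prove that the resulting $2m$ susceptible and infected curves are algebraically independent. The infection curve of any one region, or just the national average, on any time interval then determines the merged network, its weights, and the initial infections, among all networks of at most that size. It also determines the rates up to one exact symmetry, which exchanges the recovery rate with the ratio of the transmission and saturation coefficients. No rational differential system with fewer than $2m$ variables reproduces the curve. The proofs use the singularities that saturation creates in complex time.

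## 1 Introduction

Tuberculosis (TB) surveillance records cases by region, but it rarely records the movements that connect the regions. Barman, Panja, Mishra and Chakraborty [1] model these movements by combining the saturated incidence of Capasso and Serio [2] with graph Laplacian diffusion. Their Epidemic-Guided Deep Learning (EGDL) methods pass the infection curves of this MN-SIR model to a neural forecaster. In their forecasting equations, the network reaches a location only through the infection curve of that location. It is therefore natural to ask how much of the network survives in a single curve.

Structural identifiability asks whether exact observations determine the parameters of a model. It can be tested algorithmically for one given system [3], and it can fail for simple SIR models [4]. Less is known when the graph is arbitrary. Vizuete and Hendrickx [5] identify nonlinear edge functions on a known graph when every node is excited. Vanelli and Hendrickx [6] show that one excited node and one measured node suffice on a strongly connected graph. Their discrete-time theorem, the closest to ours that we know, assumes a known topology and a known generic nonlinearity, uses the whole input-output map, and gives local uniqueness for generic weights. Joly [7] recovers the state of a known generic network from one cell, and Adam et al. [8] estimate a degree distribution from repeated measurements at one node. In the negative direction, Lalovic and Kiss [9] show that the law of the total infection count in a stochastic SI epidemic does not determine the contact graph. Reconstruction from deterministic epidemic curves can also be ill-conditioned [10].

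We study one unforced trajectory of a specific nonlinear system, with the topology, weights, rates and observation site all unknown. Reading a network from the complex singularities of its output is an idea of Fefferman [11], who applied it to feedforward neural networks. Using complex-time monodromy to exclude invariants goes back to Ziglin [12]. Algebraic independence for a planar population model was studied by Duan and Nagloo [13]. This paper contributes three results.

- A typical MN-SIR outbreak satisfies no polynomial relations other than those generated by forced synchrony. This holds for every connected graph and all positive rates, including outbreaks with a single source (Theorem 1).
- One scalar curve determines the merged network globally, and determines the rates up to an explicit involution (Theorem 2).
- As a node feature, the infection curve has exactly the distinguishing power of a version of colour refinement. It also has no smaller exact rational model (Corollaries 2 and 3).

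## 2 Motivating Examples

Three examples show what a uniqueness theorem must allow for. The model is stated in Eq. (1) below.

**Invisible edges.** Seed the middle node of an unweighted three-node path with equal populations. The two end nodes evolve identically, so joining them by an edge changes no curve.

**Different rates with the same curves.** The endemic simulation in [1] uses
$$(\alpha,\beta,\gamma,\mu,\Lambda)=(0.5,\ 0.001,\ 0.25,\ 0.01,\ 10)$$
and a population of $1000$ per node. Compare this with the rates $(0.5,\ 0.125,\ 0.002,\ 0.01,\ 0.06016)$ and a population of $6.016$ per node. By Lemma 4.1, equal initial infections give equal infection curves at every node of every network. Yet the basic reproduction numbers are $3.85$ and $62.7$.

**Exceptional trajectories.** If $\beta(\alpha\Lambda+\mu)=\alpha\gamma\mu$, substitution shows that
$$I(t)=e^{-(\mu+\beta/\alpha)t}e^{t\Delta}I(0),\qquad S=\frac{\Lambda}{\mu}(1+\alpha I)$$
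is an exact solution. On an undirected network, its national average is a single exponential that does not depend on the edges. The average in the linearized model always has this defect. Any recovery theorem must therefore use the nonlinearity and exclude some trajectories.

## 3 Preliminaries

### 3.1 The MN-SIR Model: A Review

A *network* is a finite set $V$ with weights $w_{xy}\ge0$ and $w_{xx}=0$, such that the arcs $x\to y$ with $w_{xy}>0$ form a strongly connected graph. Put
$$(\Delta h)_x=\sum_y w_{xy}(h_y-h_x),\qquad d_x=\sum_yw_{xy}.$$
In [1], $w$ is a mobility parameter $\sigma$ times an undirected adjacency matrix. We allow asymmetric weights because merging nodes produces them. For positive rates $\theta=(\alpha,\beta,\gamma,\mu,\Lambda)$, the model is
$$
\begin{aligned}
\dot S_x&=(\Delta S)_x+\Lambda-\frac{\beta S_xI_x}{1+\alpha I_x}-\mu S_x,\\
\dot I_x&=(\Delta I)_x+\frac{\beta S_xI_x}{1+\alpha I_x}-(\gamma+\mu)I_x.
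\end{aligned}\tag{1}
$$
The recovered class does not affect these equations. The basic reproduction number is $\mathcal R_0=\beta\Lambda/(\mu(\gamma+\mu))$.

### 3.2 Almost Equitable Partitions

A partition of $V$ is *almost equitable* [14] if, for any two distinct cells $C,D$, the sum $\bar w_{CD}=\sum_{y\in D}w_{xy}$ is the same for all $x\in C$. Equivalently, $\Delta$ preserves the space of vectors that are constant on cells. Such spaces are closed under intersection. Hence, for each vector $g$, there is a coarsest almost equitable partition $\Pi(g)$ on whose cells $g$ is constant. It is computed by colour refinement, with edges inside a colour class left uncounted.

The cells of $\Pi(g)$, with weights $\bar w$, form the *quotient network*. A solution of (1) that is initially constant on cells remains so, and it solves (1) on the quotient. On the quotient itself, $\Pi(g)$ consists of singletons, because almost equitable partitions of the quotient lift to $V$.

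### 3.3 Identifiability: Problem Definition

A *realization* consists of a network, rates $\theta$, a solution of (1) with $I\ge0$, and a probability vector $\rho$ on $V$. Its observed curve is
$$Y(t)=\sum_x\rho_xI_x(t).$$
A point mass $\rho$ gives the curve of one region, and a uniform $\rho$ gives the national average. A solution, or a realization, is *free* if its $2|V|$ functions $S_x,I_x$ are algebraically independent over $\mathbb C$.

An *outbreak* is a realization with initial data
$$S(0)=p-\varepsilon g,\qquad I(0)=\varepsilon g.\tag{2}$$
Here the seeding pattern $g\ge0$ is nonconstant, the seed size $\varepsilon$ is positive, and the population $p>0$ is constant on the cells of $\Pi(g)$. The simulations in [1] take $p$ uniform and $g$ the indicator of one node. The *quotient* of an outbreak is the induced realization on the quotient network, with $\rho$ summed over cells. It has the same observed curve.

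An outbreak is *typical* if $\varepsilon$ is transcendental over the field $\Bbbk$ generated over $\mathbb Q$ by the entries of $\theta,w,p,g$. Whatever those data are, this excludes only countably many seed sizes.

## 4 Identifiability of the MN-SIR Model

### 4.1 Normal Form and Twin Parameters

Put $b=\beta/\alpha$ and define
$$j_x=\alpha I_x,\qquad v_x=1+j_x,\qquad q_x=b\,\bigl(1+\alpha(S_x+I_x)\bigr).$$
Direct substitution turns (1) into
$$
\dot v_x=\frac{q_xj_x}{v_x}-aj_x+(\Delta v)_x,\qquad
\dot q_x=\ell-\mu q_x-cj_x+(\Delta q)_x,\tag{3}
$$
where $a=b+\gamma+\mu$, $c=b\gamma$ and $\ell=b(\alpha\Lambda+\mu)$.

**Lemma 4.1 (Twin parameters).** *If $(S,I)$ solves (1) with rates $\theta$, then $(S^\dagger,I)$ solves (1) with rates $\theta^\dagger=(\alpha,\alpha\gamma,\beta/\alpha,\mu,\Lambda^\dagger)$, where*
$$\alpha\Lambda^\dagger+\mu=\frac b\gamma(\alpha\Lambda+\mu),\qquad 1+\alpha(S^\dagger+I)=\frac b\gamma\bigl(1+\alpha(S+I)\bigr).$$

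Indeed, this involution exchanges $b$ and $\gamma$ and fixes $q,v,a,c,\ell,\mu$. It is analogous to the flip-flop ambiguity of pharmacokinetics. It preserves $(\gamma+\mu)(\mathcal R_0-1)=\ell/\mu-a$, and hence the sign of $\mathcal R_0-1$. We have $\Lambda^\dagger>0$ exactly when $\ell>\gamma\mu$, which holds whenever $\mathcal R_0\ge1$.

Two realizations are *equivalent* if, after relabelling the nodes, they are equal or are twins with the same $w$ and $\rho$.

### 4.2 Algebraic Independence

In the remaining lemmas, the network has $m\ge2$ nodes. Let $R=\mathbb C[q,v]$, and let $\xi$ be the derivation of $\mathbb C(q,v)$ defined by (3).

**Lemma 4.2.** *Let $f\in R$ be irreducible and not a scalar multiple of any $v_x$. Then $f$ does not divide $(\prod_xv_x)\,\xi f$. Moreover, every rational function annihilated by $\xi$ is constant.*

See Appendix A.1 for the proof.

**Lemma 4.3.** *Suppose that $\Pi(g)$ consists of singletons, and fix $p$. A polynomial that vanishes along the solutions of (1)–(2) for all $\varepsilon>0$ is zero.*

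See Appendix A.2. That proof uses large seeds, for which $S$ may be negative, but the next theorem transfers the conclusion to admissible seeds.

**Theorem 1.** *The quotient of every typical outbreak is free. In addition, on every network with at least two nodes, almost every initial state gives a free solution.*

See Appendix A.3.

### 4.3 Recovery of the Network

Regard $Y=\alpha^{-1}\sum_x\rho_xj_x$ as an element of $R$.

**Lemma 4.4.** *The rational functions $Y,\xi Y,\dots,\xi^{2m-1}Y$ are algebraically independent.*

The next lemma shows that a saturation singularity at any one node is visible in the observed curve.

**Lemma 4.5.** *Let $(q,v)$ be a formal Puiseux series solution of (3) over a field containing $\mathbb C$, with no $v_x$ identically zero.*

1. *No component contains a negative power of $t$.*
2. *If all $v_x(0)\ne0$, then all components are power series in $t$.*
3. *Suppose that $v_y(0)=0$ for exactly one $y$, and that $q_y(0)\neq0$. Then all components are power series in $t^{1/2}$, the order of $v_y$ is $1/2$, and $Y$ is not a power series in $t$.*

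These two lemmas are proved in Appendices A.4 and A.5.

**Theorem 2.** *Consider a free realization with $m\ge2$ nodes, and a second realization that either is free or has at most $m$ nodes. Their observed curves agree on an open time interval if and only if the realizations are equivalent.*

See Appendix A.6. Theorems 1 and 2 together answer the opening question.

**Corollary 1.** *Two typical outbreaks, on networks of any sizes, have the same observed curve if and only if their quotients are equivalent. If $\Pi(g)$ consists of singletons, the curve of a typical outbreak on $n$ nodes determines it, up to equivalence, among all realizations with at most $n$ nodes.*

## 5 Application to Epidemic-Guided Forecasting

Colour refinement is the usual measure of the expressive power of graph neural networks [15]. Its almost equitable version exactly describes the feature supplied to EGDL.

**Corollary 2.** *Fix $\theta$, $\sigma>0$, a uniform population $N$, and a seed $\varepsilon\in(0,N)$ that is transcendental over $\mathbb Q(\theta,\sigma,N)$. Consider all connected simple graphs with at least two nodes, edge weight $\sigma$, one source, and one observed node $x$.*

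*Two such graphs give the same curve $I_x$ if and only if their weighted quotients are isomorphic by a map preserving the source cell and the observed cell. For all $t>0$ outside a countable set, the same holds for the single number $I_x(t)$. In particular, this number distinguishes all trees rooted at the source.*

**Corollary 3.** *Suppose that the quotient of a typical outbreak has $m$ nodes. An autonomous rational differential system with a rational output equal to $Y$ has at least $2m$ state variables. If the network is undirected, has one source, and has rationally independent edge weights, then $m=|V|$.*

Both corollaries are proved in Appendix A.7.

The Bayesian calibration in [1] estimates $(\alpha,\beta,\gamma,\sigma,\mu)$. If $\Lambda$ is held fixed, the twin causes no ambiguity, because $\Lambda^\dagger=\Lambda$ forces $\theta^\dagger=\theta$. If $\Lambda$ and the susceptible population are also estimated, then an admissible twin has the same likelihood as the original for any data on $I$ alone.

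## 6 Limitations and Future Scope

The results concern exact observations. They give no stability estimate, and [10] suggests that reconstruction from noisy monthly counts will be difficult. Theorem 1 does not decide individual exceptional seeds, such as a rational seed with rational data. The third example of Section 2 shows that some exclusion is necessary, but we do not know whether it is necessary for uniform $p$. Theorem 2 does not treat a competing realization that is both larger and not free. Finally, the proofs use $\alpha>0$ and equal rates at all nodes. They do not cover bilinear incidence or region-specific rates.

## 7 Conclusion and Discussion

For a typical outbreak, one MN-SIR infection curve encodes exactly the quotient realization, up to the twin symmetry. When no regions are forced to synchronize, even the national average encodes every mobility weight, although the average in the linearized undirected model encodes none. Passing a single exact curve to a forecaster then discards no information about the network. The same curve can still leave the recovery rate and $\mathcal R_0$ with two possible values.

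## Appendix A Mathematical Proofs

With $u=(q,v)$, write (3) as $\dot u=Au+B(u)$, where
$$A(q,v)=\bigl((\Delta-\mu)q-cv,\ q+(\Delta-a)v\bigr),\qquad B(u)=\bigl(\ell+c,\ a-q_y/v_y\bigr)_{y\in V}.$$
The map $B$ is homogeneous of degree zero. We also regard the linear field $A$ as a derivation.

### A.1 Proof of Lemma 4.2

Suppose that $\xi f=\chi f$ with $\chi\in(\prod v_y)^{-1}R$. We first show that $\chi$ is constant, and then exclude that case.

**Step 1: the highest degree in $q$.** Grade by degree in $q$, so that $\xi=\xi_1+\xi_0+\xi_{-1}$, where
$$\xi_1=\sum_yq_y\frac{j_y}{v_y}\partial_{j_y},\qquad \xi_0=\mathcal L+\sum_y((\Delta-a)j)_y\partial_{j_y},\qquad \mathcal L=\sum_y((\Delta-\mu)q)_y\partial_{q_y}.$$
Comparing degrees gives $\chi=\chi_0(v)+\sum_yq_y\chi_y(v)$.

In the formal coordinates $\zeta_y=j_ye^{j_y}$, we have
$$\xi_1\zeta^n=(n\cdot q)\,\zeta^n\qquad(n\in\mathbb Z^m).\tag{4}$$
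Hence the kernel of $\xi_1$ on $\mathbb C(q)[[\zeta]][(\prod_y\zeta_y)^{-1}]$ is $\mathbb C(q)$.

Let $f_s$ be the part of $f$ of highest degree $s$ in $q$, and let $P$ be its leading coefficient as a polynomial in $q_y$. Then
$$\chi_y=\frac{j_y}{v_y}\,\frac{\partial_{j_y}P}{P}.$$
As a function of $j_y$, the left side has no finite pole except possibly a simple pole at $-1$. So $P$ has no root other than $j_y=0$, and $\chi_y=k_y/v_y$ for an integer $k_y\ge0$. It follows that $\xi_1(f_s/j^k)=0$, and hence $f_s=\Phi(q)j^k$.

**Step 2: all $k_y$ vanish.** The quotient $h=f_{s-1}/f_s$ is a Laurent polynomial in $j$ over $\mathbb C(q)$. The terms of degree $s$ in $\xi f=\chi f$ give
$$\xi_1h=\chi_0-\frac{\mathcal L\Phi}{\Phi}-\sum_yk_y\Bigl(-a-d_y+\sum_zw_{yz}\frac{j_z}{j_y}\Bigr).$$
Fix $y$ and compare negative powers of $\zeta_y$ using (4). This shows that $h$ has at most a simple pole in $j_y$, and that its residue $r$ satisfies
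$$(\xi_1-q_y)r=-k_y\sum_zw_{yz}j_z.$$
Solving term by term gives $r=\sum_{z\ne y}r_z(j_z)$, where each $r_z$ is a power series without constant term. Since $r$ is a Laurent polynomial, each $r_z$ is a polynomial. It satisfies
$$\frac{q_zj_z}{1+j_z}\,r_z'=q_yr_z-k_yw_{yz}j_z.$$
Growth at infinity gives $\deg r_z\le1$. The absence of a pole at $-1$ then gives $r_z=0$. Thus $k_yw_{yz}=0$ for every $z$, so $k_y=0$. Therefore $\chi$ depends only on $v$.

**Step 3: $\chi$ is constant.** Fix $y$ and grade by degree in the pair $(v_y,q_y)$. The lowest part of $v_y\xi$ is the linear field
$$(Uv_y-q_y)\partial_{v_y}+Wv_y\partial_{q_y},\qquad U=a+\sum_zw_{yz}v_z,\quad W=\ell+c+\sum_zw_{yz}q_z.$$
The lowest part of $f$ is an eigenvector of this field, with eigenvalue $\operatorname{Res}_{v_y=0}\chi$. This residue is therefore $n_1\lambda_1+n_2\lambda_2$, where $n_1,n_2\ge0$ are integers and $\lambda_1,\lambda_2$ are the roots of $\lambda^2-U\lambda+W$. The discriminant $U^2-4W$ has degree one in some $q_z$, so it is not a square. As the residue is rational, we get $n_1=n_2$, and the residue equals $n_1U$.

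Now let $F$ be the part of $f$ of highest total degree in $(q,v)$. The total degree of $\chi$ is at most zero, and its part of degree zero is $AF/F$. If $v_y$ divides $F$ exactly $e$ times, taking residues gives
$$n_1\sum_zw_{yz}v_z=e\Bigl(q_y+\sum_zw_{yz}v_z\Bigr).$$
Hence $e=n_1=0$. So $\chi$ is a polynomial of degree at most zero, that is, a constant.

**Step 4: the constant case.** Now $\xi f$ has no poles, so $\partial_{v_y}f$ vanishes on $v_y=0$. Thus no monomial of $F$ contains any $v_y$ with exponent exactly one. Also $AF=\chi F$.

We claim that $F_0=F(q,0)$ is nonzero. Otherwise, the part $F'$ of $F$ of lowest degree in $v$ involves some $v_y$ and satisfies $\sum_zq_z\partial_{v_z}F'=0$. Let $e\ge2$ be the least positive exponent of $v_y$ in $F'$. The terms of this sum with exponent $e-1$ come only from $q_y\partial_{v_y}F'$ and cannot cancel. This proves the claim.

Write
$$F=F_0+\sum_y(P_yv_y^2+G_yv_y^3)+\sum_{y<z}H_{yz}v_y^2v_z^2+\cdots,$$
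with coefficients in $\mathbb C[q]$, and put $H_{zy}=H_{yz}$. For $y\ne z$, the coefficients of $1$, $v_y$, $v_yv_z$, $v_y^2$ and $v_y^2v_z$ in $AF=\chi F$ give
$$\mathcal LF_0=\chi F_0,\qquad 2q_yP_y=c\,\partial_{q_y}F_0,\qquad w_{yz}P_y+w_{zy}P_z=0,\tag{5}$$
$$3q_yG_y=(\chi+2a+2d_y-\mathcal L)P_y,\qquad 2q_zH_{yz}+3w_{yz}G_y=c\,\partial_{q_z}P_y.$$
The second and fifth identities show that
$$3w_{yz}q_yG_y=\tfrac12c^2\partial_{q_y}\partial_{q_z}F_0-2q_yq_zH_{yz},$$
which is symmetric in $y,z$. The third and fourth identities then yield
$$w_{yz}\,(\chi+2a+d_y+d_z-\mathcal L)P_y=0.\tag{6}$$

Since $F_0$ is nonconstant, we can fix $y$ with $P_y\ne0$. By (5) and strong connectivity, $P_z=e_zP_y$ for constants $e_z$. Put $Q=\sum_ze_zq_z^2$ and $\nu=\frac12\deg F$. Then $c\,dF_0=P_y\,dQ$, and Euler's identity gives $P_y=c\nu F_0/Q$. Hence $dF_0/F_0=\nu\,dQ/Q$, and so
$$\mathcal LQ=(\chi/\nu)Q,\qquad \mathcal LP_y=(\chi-\chi/\nu)P_y.$$
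Choose $z$ with $w_{yz}>0$. By (5), $e_z\ne0$. The coefficients of $q_y^2$ and $q_z^2$ in $\mathcal LQ$ give
$$\chi/\nu=-2(\mu+d_y)=-2(\mu+d_z).$$
Equation (6) now reduces to $a=\mu$, which contradicts $a-\mu=b+\gamma>0$.

**First integrals.** Suppose that $\xi$ annihilates $\prod_if_i^{n_i}$, where the $f_i$ are pairwise nonproportional irreducibles and $n_i\ne0$. Then $\sum_in_i\,\xi f_i/f_i=0$. A factor $v_y$ would contribute a double pole along $v_y=0$ that no other term can cancel. By the first assertion, any other factor would contribute an uncancelled pole along $f_i=0$. So the product is empty. ∎

### A.2 Proof of Lemma 4.3

**Step 1: large seeds.** The solution $u(t;\varepsilon)$ starts from $q=b(1+\alpha p)$ and $v=1+\alpha\varepsilon g$. While it exists we have $j\ge0$, because $j$ solves a linear system with nonnegative off-diagonal coefficients. The ratios $r_y=q_y/v_y$ satisfy
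$$\dot r_y=\frac\ell{v_y}-\mu r_y-(r_y^2-ar_y+c)\frac{j_y}{v_y}+\sum_zw_{yz}\frac{v_z}{v_y}(r_z-r_y).$$
The last sum cannot increase $\max_y|r_y|$. The other terms are bounded by a constant times $1+r_y^2$, and the initial ratios are bounded independently of $\varepsilon$. So there is $\delta>0$ such that all these solutions exist on $[0,\delta]$, with $B(u)$ uniformly bounded. Therefore
$$\frac{u(t;\varepsilon)}{\alpha\varepsilon}\longrightarrow e^{tA}(0,g)\qquad(\varepsilon\to\infty,\ 0\le t\le\delta).\tag{7}$$

Let $X$ be the Zariski closure of all these solution arcs, and suppose that $X\ne\mathbb C^{2m}$. No irreducible component of $X$ lies in $\{\prod v_y=0\}$. Away from that set, $X$ and hence each of its components is invariant under the local complex flow of (3). By Lemma 4.2, $\dim X\le2m-2$.

Let $Z$ be the affine cone over the points at infinity of the projective closure of $X$. It consists of the limits of $\eta_ku_k$ with $u_k\in X$ and $0\ne\eta_k\to0$, and $\dim Z\le2m-2$. We will contradict this bound.

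**Step 2: a point where all $v_y$ vanish.** By (7) and analytic continuation, $Z$ contains $e^{tA}(0,g)$ for all $t\in\mathbb C$. This vector equals $(\psi(t)e^{t\Delta}g,\ \varphi(t)e^{t\Delta}g)$, where
$$\dot\psi=-\mu\psi-c\varphi,\qquad \dot\varphi=\psi-a\varphi,\qquad(\psi,\varphi)(0)=(0,1).$$
Explicitly,
$$\varphi(t)=e^{-\mu t}\,\frac{\gamma e^{-\gamma t}-be^{-bt}}{\gamma-b},$$
which vanishes at $t_0=\log(\gamma/b)/(\gamma-b)>0$. If $\gamma=b$, take limits, so that $t_0=1/b$. We have $\psi(t_0)\ne0$ by uniqueness of solutions, and $e^{t_0\Delta}g>0$ by strong connectivity. Thus
$$u^*=e^{t_0A}(0,g)=(q^*,0)\in Z,\qquad q^*_y\ne0\ \text{ for all }y.$$

Choose an irreducible component $Z'$ of the analytic germ $(Z,u^*)$ that contains the curve $e^{tA}u^*$. Let $\mathfrak p$ be its prime ideal. Since $v_y(e^{tA}u^*)=q_y^*t+O(t^2)$, no $v_y$ belongs to $\mathfrak p$.

For $U$ near $u^*$, the function $t\mapsto v_y(e^{tA}U)$ has exactly one zero $\tau_y(U)$ in a fixed small disc about $0$. This zero is simple and depends holomorphically on $U$. Let $e_y$ be the unit vector in the direction $v_y$, and define
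$$s_y=v_y(Ae^{\tau_yA}U),\qquad \kappa_y=\frac{q_y(e^{\tau_yA}U)}{s_y},\qquad T_y=e^{-\tau_yA}e_y.$$
At $u^*$, these equal $q_y^*$, $1$ and $e_y$, respectively. Partition $V$ by placing $y,z$ in the same cell when $\tau_y-\tau_z\in\mathfrak p$.

**Step 3: monodromy gives tangent fields.** We claim that, for each cell $C$, the vector field $H_C=\sum_{y\in C}\kappa_yT_y$ preserves $\mathfrak p$.

Take $U\in Z'$ at which $Z$ is smooth, all $v_y$ are nonzero, and different cells have different values of $\tau$. Such points are dense in $Z'$. Choose a loop $\Gamma$ in the time disc, based at $0$, that winds once around the zero belonging to $C$ and zero times around the others.

Continuation of solutions of $\dot U=AU+\eta B(U)$ along $\Gamma$ defines a holomorphic map $M_\eta$ near $U$, for small $\eta$. For $\eta\neq0$, it sends points of $\eta X$ to $\eta X$, because $B$ is homogeneous of degree zero. Variation of constants and the residue theorem give, uniformly for $U'$ near $U$,
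$$
\begin{aligned}
M_\eta(U')&=U'+\eta\oint_\Gamma e^{-tA}B(e^{tA}U')\,dt+O(\eta^2)\\
&=U'-2\pi i\eta\,H_C(U')+O(\eta^2).
\end{aligned}
$$
Choose $U_k\in\eta_kX$ with $U_k\to U$ and $\eta_k\to0$. Pass to a subsequence with $\eta_k/|\eta_k|\to\omega$. For small $s\ge0$, apply $M_{\eta_k}$ to $U_k$ exactly $\lfloor s/|\eta_k|\rfloor$ times. By convergence of Euler's method, the result tends to the image of $U$ under the time-$s$ flow of $-2\pi i\omega H_C$. Every iterate lies in $\eta_kX$, so the limit lies in $Z$. Hence $H_C(U)$ is tangent to $Z'$, which proves the claim.

**Step 4: the cells are singletons.** Put $G_{yz}(t)=v_y(e^{tA}e_z)$. Then $G_{yy}(0)=1$, while $G_{yz}(t)=w_{yz}t+O(t^2)$ for $y\ne z$. Implicit differentiation gives
$$T_z\tau_y=-\,G_{yz}(\tau_y-\tau_z)/s_y.\tag{8}$$

Let $y,y'\in C$. By (8), $H_C\tau_y\equiv-\kappa_y/s_y$ modulo $\mathfrak p$. Evaluating $H_C(\tau_y-\tau_{y'})\in\mathfrak p$ at $u^*$ therefore gives $q_y^*=q_{y'}^*$.

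Let $D\ne C$ be another cell and take $z_0\in D$. By (8), both $H_D\tau_y$ and $H_D\tau_{y'}$ are multiples of $\tau_y-\tau_{z_0}$ modulo $\mathfrak p$. They are congruent modulo $\mathfrak p$, and we may cancel this common factor because $\mathfrak p$ is prime. Evaluation at $u^*$ gives
$$\frac1{q_y^*}\sum_{z\in D}w_{yz}=\frac1{q^*_{y'}}\sum_{z\in D}w_{y'z}.$$
So the partition is almost equitable, and $q^*$ is constant on its cells. Then $g=\psi(t_0)^{-1}e^{-t_0\Delta}q^*$ is also constant on its cells. By hypothesis, all cells are singletons. As $\kappa_y$ is a unit, each $T_y$ preserves $\mathfrak p$.

**Step 5: dimension.** For $y\ne z$, the bracket
$$[T_y,T_z]=-(T_y\tau_z)\,AT_z+(T_z\tau_y)\,AT_y$$
is divisible by $\tau_z-\tau_y\notin\mathfrak p$, by (8). The quotient $T_{yz}$ is therefore a holomorphic field preserving $\mathfrak p$. Its $q$-component at $u^*$ is
$$-c\Bigl(\frac{w_{yz}}{q_y^*}\partial_{q_y}+\frac{w_{zy}}{q_z^*}\partial_{q_z}\Bigr).$$
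Fix a root node. For each other node $y$, let $z(y)$ be the next node on a shortest path from $y$ to the root. Ordering by distance shows that the $q$-components of the $m-1$ vectors $T_{y,z(y)}(u^*)$ are linearly independent.

Together with the $m$ fields $T_y$, we obtain $2m-1$ fields tangent to $Z'$ that are independent at $u^*$, and hence at nearby smooth points. This contradicts $\dim Z\le2m-2$. ∎

### A.3 Proof of Theorem 1

We use the extactic determinant [16]. Let $M_1,\dots,M_r$ be the monomials in $(q,v)$ of degree at most $d$, and put
$$E_d=\det(\xi^{i-1}M_k)_{i,k=1}^r.$$
A Wronskian vanishes only if its generating elements are linearly dependent over the field of constants. By Lemma 4.2 that field is $\mathbb C$, so $E_d\ne0$. If a solution satisfies a polynomial relation of degree at most $d$, then $E_d$ vanishes along it. The initial states of non-free solutions therefore lie in countably many proper algebraic sets. This proves the second assertion.

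For the first assertion, pass to the quotient, whose data lie in $\Bbbk$. Suppose that $E_d$ vanishes along a typical outbreak. Each $(\xi^iE_d)(u(0;\varepsilon))$ is a rational function of $\varepsilon$ over $\Bbbk$ that vanishes at a transcendental value, so it vanishes identically. By analyticity in time, $E_d$ vanishes along the outbreak for every $\varepsilon>0$. After clearing denominators, Lemma 4.3 gives $E_d=0$, a contradiction. ∎

### A.4 Proof of Lemma 4.4

Let $\delta_y\le m-1$ be the directed distance from the support of $\rho$ to $y$. Substitute $q_y=sQ_y$ and $j_y=s^{\delta_y-m}J_y$. Then $\alpha s^mY=\rho\cdot J$. Since $w_{yz}>0$ implies $\delta_z\le\delta_y+1$, the field $s^{-1}\xi$ converges locally uniformly, with all derivatives, as $s\to\infty$. The limit is
$$\dot Q_y=0,\qquad \dot J_y=Q_yJ_y+\sum_{z:\ \delta_z=\delta_y+1}w_{yz}J_z.$$
It suffices to show that, for this system, the derivatives of $\rho\cdot J$ of orders $0,\dots,2m-1$ have a nonzero Jacobian somewhere.

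The matrix acting on $J$ is triangular. For distinct $Q_y$, it has eigenvectors $r^y$ with eigenvalues $Q_y$, normalized by $r^y_y=1$ and rational in $Q$. If $Q$ is real and $Q_y$ is its largest entry, back substitution shows that $r^y\ge0$. It also shows that $r^y$ is positive along a shortest path from the support of $\rho$ to $y$. Thus $\rho\cdot r^y$ is not identically zero.

Write $J=\sum_y\vartheta_yr^y$ and put $C_y=\vartheta_y\,\rho\cdot r^y$. Then $(Q,C)$ are coordinates near a generic point, and the $k$th derivative of the output is $\sum_yC_yQ_y^k$. The Jacobian is the confluent Vandermonde determinant
$$\pm\prod_yC_y\prod_{y<z}(Q_y-Q_z)^4,$$
which is not identically zero. ∎

### A.5 Proof of Lemma 4.5

**Part 1.** Suppose that the least order $\omega$ of any component is negative. If some $q_y$ has order $\omega$, its equation has order $\omega-1$ on the left and at least $\omega$ on the right. If some $v_y$ has order $\omega$, then $q_y/v_y$ has nonnegative order, and its equation gives the same contradiction.

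**Part 2.** Let $\omega$ be the least noninteger exponent in any component, if there is one. Some left side of (3) contains $t^{\omega-1}$. No right side has a noninteger exponent below $\omega$, which is a contradiction.

**Part 3.** Replace the unknown $v_y$ by $h=v_y^2$, which satisfies
$$\dot h=-2q_y+2v_y\bigl(q_y-aj_y+(\Delta v)_y\bigr).$$
Then $h=-2q_y(0)t+\cdots$, so $v_y=C_yt^{1/2}+\cdots$ with $C_y\ne0$. Suppose that the new unknowns contain an exponent outside $\frac12\mathbb Z$, and let $\omega$ be the least one. Then $v_y=\sqrt h$ has no such exponent below $\omega-\frac12$, and neither does any right side. But some left side contains $t^{\omega-1}$. Hence all components are power series in $t^{1/2}$.

Write $f^-$ for the part of a series $f$ with noninteger exponents. Let $\delta_x$ now be the directed distance from $x$ to $y$. For $x\ne y$, equation (3) gives
$$\dot v_x^-=\sum_zw_{xz}v_z^-+\cdots,\qquad \dot q_x^-=\sum_zw_{xz}q_z^-+\cdots,$$
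where the omitted terms are combinations of $v_x^-$ and $q_x^-$ with power series coefficients. Induction on $k$ shows that $v_x^-$ and $q_x^-$ have order at least $\min(k,\delta_x)+\frac12$. For $x\neq y$, the coefficient $C_x$ of $t^{\delta_x+1/2}$ in $v_x$ therefore satisfies
$$(\delta_x+\tfrac12)\,C_x=\sum_{z:\ \delta_z=\delta_x-1}w_{xz}C_z.$$
So every $C_x$ is a positive real multiple of $C_y$. If $\delta$ is the least value of $\delta_x$ on the support of $\rho$, then $t^{\delta+1/2}$ has a nonzero coefficient in $Y$. ∎

### A.6 Proof of Theorem 2

Equivalent realizations have the same curve by Lemma 4.1. For the converse, we use three standard facts.

- **Newton–Puiseux theorem.** Puiseux series over an algebraically closed field of characteristic zero form an algebraically closed field.
- **Extensions of valuations** [17, Chapter 3]. The extensions of a valuation to a normal field extension are conjugate. In any algebraic extension, the valuation rings lying over a given valuation ring intersect in its integral closure.
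- **Purity** [18, Exposés X and XII]. A finite surjection from an irreducible normal variety to $\mathbb C^n$ that is unramified in codimension one is étale. It is then an isomorphism, because $\mathbb C^n$ is simply connected.

**Step 1: equal sizes.** Mark the second realization with tildes. Regard $R=\mathbb C[q,v]$ and $\tilde R=\mathbb C[\tilde q,\tilde v]$ as rings of germs of functions of time, with fraction fields $K$ and $\tilde K$. Both fields contain $\mathbb C(Y,\dot Y,\dots)$, which has transcendence degree $2m$ by Lemma 4.4 and freeness.

If $\tilde m\le m$, this forces $\tilde m=m$ and makes the second realization free. If the second realization is free and $\tilde m>m$, Lemma 4.4 gives transcendence degree $2\tilde m$, which is impossible. So $R$ and $\tilde R$ are both polynomial rings in $2m$ variables, and $L=K\tilde K$ is finite over both $K$ and $\tilde K$.

**Step 2: expansions along divisors.** Let $f\in R$ be irreducible, and let $\mathcal P$ be the field of Puiseux series in a formal variable $t$ over an algebraic closure of the residue field of $R_{(f)}$. Call $f$ *polar* if it is a scalar multiple of some $v_y$.

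If $f$ is not polar, then $\xi$ preserves $R_{(f)}$, and
$$\iota(h)=\sum_{k\ge0}(\xi^kh\bmod f)\,\frac{t^k}{k!}$$
is a ring homomorphism on $R_{(f)}$. Units have images of order zero, and $\iota(f)$ has order one by Lemma 4.2.

If $f=v_y$, use the same formula with the derivation $v_y\xi$ and a variable $s$. Since $v_y\,\xi v_y\equiv-q_y$ modulo $v_y$, the series $\iota(v_y)$ has order one in $s$. Then change variable to
$$t=\int_0^s\iota(v_y)\,ds=-\tfrac12q_ys^2+\cdots.$$

In both cases we obtain an embedding $\iota:K\to\mathcal P$ that carries $\xi$ to $d/dt$ and induces the $f$-adic valuation, up to scale. It extends to $L$. Each extension commutes with differentiation, because derivations extend uniquely to algebraic extensions in characteristic zero. By conjugacy, every valuation of $L$ above $f$ comes from such an extension.

**Step 3: the two rings coincide.** By Lemma 4.5(1), the generators of $\tilde R$ have nonnegative order under all these embeddings. They are therefore integral over every $R_{(f)}$. Their minimal polynomials have coefficients in $\bigcap_fR_{(f)}=R$, so they are integral over $R$. By symmetry, $R$ and $\tilde R$ have the same integral closure $\mathcal O$ in $L$.

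Let $\mathfrak P$ be a height-one prime of $\mathcal O$. By the going-down theorem, it lies over height-one primes $(f)\subset R$ and $(\tilde f)\subset\tilde R$. Choose $\iota$ inducing the valuation of $\mathfrak P$. An element of $\mathcal O$ has zero constant term under $\iota$ exactly when it belongs to $\mathfrak P$.

The first solution therefore falls under part 3 of Lemma 4.5 if $f$ is polar, and under part 2 otherwise. The same holds for the second solution and $\tilde f$. The two solutions share the series $\iota(Y)$, so $f$ is polar if and only if $\tilde f$ is polar.

In the nonpolar case, all exponents in $\iota(L)$ are integers and $f$ has order $1$. In the polar case, all exponents lie in $\frac12\mathbb Z$ and $f$ has order $\frac12$. In both cases $f$ is a uniformizer at $\mathfrak P$. Hence $\mathcal O$ is unramified over $R$ in codimension one, and purity gives $\mathcal O=R$. Likewise $\mathcal O=\tilde R$. The polar primes coincide, so after relabelling,
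$$\tilde v_y=\lambda_yv_y,\qquad\lambda_y\in\mathbb C\setminus\{0\}.$$

**Step 4: the coefficients coincide.** Differentiating the last identity gives
$$\lambda_y\Bigl(\frac{q_yj_y}{v_y}-aj_y+(\Delta v)_y\Bigr)=\frac{\tilde q_y\tilde j_y}{\tilde v_y}-\tilde a\tilde j_y+(\tilde\Delta\tilde v)_y\tag{9}$$
in $R[1/v_y]$. Set $v_y=1/\lambda_y$, so that $\tilde j_y=0$. The right side is then independent of $q$, while the coefficient of $q_y$ on the left is $\lambda_y(1-\lambda_y)$. Hence all $\lambda_y=1$. The same substitution now gives $\tilde w_{yz}=w_{yz}$, and (9) reduces to
$$\tilde q_y=q_y+(\tilde a-a)v_y.$$

The time derivatives of $q_y$ and $\tilde q_y$ lie in $R$, whereas that of $v_y$ does not. So $\tilde a=a$ and $\tilde q=q$. The second equation in (3) then gives $(\tilde\ell,\tilde\mu,\tilde c)=(\ell,\mu,c)$.

Equality of the observed curves gives $\tilde\rho/\tilde\alpha=\rho/\alpha$. Summing the entries yields $\tilde\alpha=\alpha$ and $\tilde\rho=\rho$. Finally, $b$ and $\gamma$ are the two roots of $z^2-(a-\mu)z+c$. Once their order is chosen, $\ell$ determines $\Lambda$ and $q$ determines $S$. The two orders give the original realization and its twin. ∎

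### A.7 Proofs of Corollaries 2 and 3

On an undirected network with one source, the source is a cell of $\Pi(g)$. Inductively, each distance layer is a union of cells, since it consists of the remaining nodes with positive total weight to the preceding layer.

**Corollary 2.** All the outbreaks considered are typical, so the first assertion follows from Corollary 1. There are countably many finite marked graphs, and two distinct analytic curves agree at only countably many times. This gives the assertion about $I_x(t)$. In a tree, every edge joins consecutive layers. If $D$ lies one layer below $C$, then every node of $C$ has $\bar w_{CD}/\sigma$ children in $D$. These numbers determine the rooted tree.

**Corollary 3.** By Theorem 1 and Lemma 4.4, the field $\mathbb C(Y,\dot Y,\dots)$ has transcendence degree $2m$. It lies in the field generated by the state curves of any rational system that produces $Y$, which proves the bound.

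For the last assertion, suppose that distinct nodes $x,x'$ share a cell. Choose a cell $D$ in the preceding layer that contains a neighbour of $x$. The equality $\sum_{z\in D}w_{xz}=\sum_{z\in D}w_{x'z}$ involves two disjoint nonempty sets of edges. This contradicts rational independence. ∎
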